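# The Sample Complexity of Stochastic Neurons & Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic activation functions are widely believed to help deep networks generalize. We determine their worst-case effect up to logarithmic factors. Let $\omega$ be the modulus of continuity, in Hellinger distance, of the map from a neuron's input to the law of its output. For every activation that is Hölder continuous in this sense, networks with bounded neuron inputs and $P$ weights of total squared norm at most $R$ have sample complexity $P\,\omega(\sqrt{R/P})^2$. The upper bound holds for every architecture and every depth, and a single layer attains it. For an activation with Fisher information at most $J$, the bound is at most $JR$, so the sum of the squared weights replaces the product of the layer norms. The proof shows that one Gaussian sketch of the weights is essentially as informative as a forward pass on any input. We apply the theory to the Brownian neurons of Nagaraj and Hickok. In their original form, these neurons can memorize a number of labels that is doubly exponential in the depth. With nonlocal averaging in the forward pass, they have finite Fisher information. Trained with weight decay, they then solve a model problem from polynomially many samples, while ReLU networks fail at every regularization strength up to sample sizes exponential in the depth.

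## 1. Introduction

Deep neural networks can fit far more data than they are usually given, and much of the practice of deep learning consists of keeping them from fitting noise. One of the oldest devices is to make the neurons random. Examples include stochastic binary units (Neal, 1992; Bengio et al., 2013), noisy activations (Gulcehre et al., 2016) and probabilistic activations (Shridhar et al., 2019).

Nagaraj and Hickok (2024) added a Brownian sample path to the ReLU and trained the resulting neuron with a nonlocal derivative. They observed better test accuracy on small training sets, particularly in a deeper network. They also pointed out that the belief behind such methods lacks a rigorous statement and proof. Their own theorems concern nonlocal derivatives and optimization, and leave this question open.

We therefore ask: given a stochastic activation, how many samples does a deep network built from it need in order to generalize? The answer is a single formula, which does not involve the depth.

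### 1.1 Norm-based bounds, noisy neurons and noisy weights

For deterministic ReLU networks, the known complexity measures grow with the depth $L$. The VC dimension is of order $PL$ up to a logarithm, where $P$ is the number of weights (Bartlett et al., 2019). Norm-based bounds contain the product of the layer norms, and this product is unavoidable (Neyshabur et al., 2015; Bartlett et al., 2017; Golowich et al., 2018). The all-layer margin of Wei and Ma (2020) replaces the product by data-dependent quantities. It charges each layer either its entrywise $\ell_1$ norm or its Frobenius norm times the square root of the width.

The closest work on noisy neurons is that of Fathollah Pour and Ashtiani (2022, 2023). They cover sigmoid networks with additive Gaussian noise in total variation, and obtain bounds of order $P$ up to logarithms. Their bounds need no restriction on the weights, but they do not drop below the number of weights. He and Goldfeld (2024) use contraction coefficients of noisy layers to sharpen information-theoretic bounds. Those bounds still involve information measures that depend on the training algorithm.

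Noise in the *weights* is much better understood. Gaussian weight noise of variance $\sigma^2$ gives the PAC-Bayes complexity $\|\theta\|^2/2\sigma^2$ (McAllester, 1999; Dziugaite and Roy, 2017). This also covers Gaussian noise added *before* the nonlinearity, since such noise can be moved into the weights (Kingma et al., 2015). That special case of our upper bound is therefore classical. The reduction is not available for $\mathrm{ReLU}(z)+\sigma g$, for Brownian neurons, or for rough activations.

#### 1.1.1 Comparison of channels

Our proof compares noisy neurons with noisy weights without simulating one by the other. The comparison is in the spirit of the "less noisy" order of Körner and Marton (1977). Replacing noisy gates one at a time by erasure channels is a known method in information percolation (Evans and Schulman, 1999; Samorodnitsky, 2016; Polyanskiy and Wu, 2017), and we borrow that replacement scheme.

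An erasure channel occasionally reveals a real weight vector exactly, which is too expensive here. The new ingredient is a comparison of an arbitrary stochastic activation with a Gaussian channel of random precision. The last step, from information to generalization, uses the paired sample of Catoni (2007) and Steinke and Zakynthinou (2020), with an offset as in Liang et al. (2015).

### 1.2 Resume of Results and Paper Organization

Section 2 defines the Hellinger modulus $\omega$ of an activation and states the main result (Theorems 3 and 4). Up to logarithmic factors, the worst-case sample complexity over networks with $P$ weights, $\|\theta\|^2\le R$ and neuron inputs of norm at most one is

$$P\,\omega\big(\sqrt{R/P}\big)^2. \tag{1}$$

In words, each weight contributes the squared Hellinger distance by which a weight of average size can move the output of one neuron. For $\mathrm{ReLU}(z)+\sigma g$ with $g$ standard normal, (1) is of order $\min(P,R/\sigma^2)$.

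Section 3 presents the comparison theorem behind the upper bound. Section 4 treats Brownian activations. The heuristic fails in the worst case for the original Brownian neuron, and it holds for the neuron whose ordinary derivative is the nonlocal one. Section 5 proves an exponential separation between stochastic and deterministic neurons for the same architecture and the same learning rule. All proofs are in Appendix A.

## 2. Generalization Theory

We first fix notation and the network model, and then state the upper and lower bounds.

### 2.1 Notation and Review

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants unless stated otherwise. For vectors, $\|\cdot\|$ is the Euclidean norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. The letter $g$ denotes a standard Gaussian variable or vector, independent of everything else.

We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and
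$$\mathrm{mmse}(U\mid X)=\mathbb E\big(U-\mathbb E[U\mid X]\big)^2 .$$
The Hellinger distance is given by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2\in[0,2]$. It is a metric and is at least the total variation distance.

#### 2.1.1 Stochastic Activations

**Definition 1.** A *stochastic activation* is a Markov kernel $z\mapsto K_z$ on $\mathbb R$. Its *Hellinger modulus* is
$$\omega(r)=\sup_{|z-z'|\le r}H(K_z,K_{z'}).$$
We call $K$ *continuous* if $\omega(r)\to0$ as $r\to0$, and *Hölder* if $\omega(r)\le Ar^\beta$ on $[0,1]$ for some $A,\beta>0$. For $J>0$, we call $K$ *$J$-regular* if $\omega(r)^2\le Jr^2/4$ for all $r$.

The modulus is nondecreasing, and $\omega(kr)\le k\,\omega(r)$ for positive integers $k$. If the square root of the density of $K_z$ is a piecewise $C^1$ curve in $L^2$, its speed is half the square root of the Fisher information. Fisher information at most $J$ then implies $J$-regularity. Some examples follow.

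- **Additive noise.** Let the output be $\psi(z)+\sigma g$, where $\psi$ has ordinary modulus of continuity $\omega_\psi$. Then
$$\omega(r)^2=2\Big(1-e^{-\omega_\psi(r)^2/8\sigma^2}\Big). \tag{2}$$
 For $1$-Lipschitz $\psi$ we may take $J=1/\sigma^2$.
- **Stochastic binary neurons.** If the output is Bernoulli with mean $1/(1+e^{-z})$, we may take $J=1/4$.
- **Post-processing.** Clipping, quantizing or dropping out the output does not increase $\omega$.

#### 2.1.2 Networks

**Definition 2.** A *network* consists of $N$ ordered neurons with weights $w_j\in\mathbb R^{d_j}$, $d_j\ge1$. We write $\theta=(w_1,\dots,w_N)$ and $P=\sum_jd_j$. On input $x$ it computes, for $j=1,\dots,N$,
$$z_j=b_j(x,y_{<j})+\big\langle w_j,h_j(x,y_{<j})\big\rangle,\qquad y_j\sim K_{z_j},$$
using fresh randomness at each neuron. The maps $b_j,h_j$ are fixed and measurable, and $\|h_j\|\le1$. We call $y=(y_1,\dots,y_N)$ the *forward pass*.

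No continuity is required of $b_j$ or $h_j$. They may contain skip connections, normalization, pooling, gating or attention. Trainable biases correspond to a constant coordinate of $h_j$. Initial weights can be absorbed in $b_j$, in which case $\|\theta\|$ is the distance from initialization. A shared weight is counted once for each use.

If the neuron inputs have norm at most $B$, rescaling replaces $R$ by $B^2R$ below. If no bound is available in advance, one can project the inputs onto the ball of radius $B$ and charge loss $1$ whenever a projection is active. Note that $B$ bounds the whole input of a neuron, including the noise it carries.

An example $\zeta$ consists of an input $x$ and a label. A loss is any measurable function $\ell(\zeta,y)\in[0,1]$, and $\ell_\theta(\zeta)$ is its mean over the forward pass. For an i.i.d. sample $\zeta_1,\dots,\zeta_m$, set
$$\mathcal L(\theta)=\mathbb E\,\ell_\theta(\zeta),\qquad \widehat{\mathcal L}(\theta)=\frac1m\sum_{i=1}^m\ell_\theta(\zeta_i).$$

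Coupling two passes neuron by neuron gives $|\ell_\theta-\ell_{\theta'}|\le\sum_j\omega(\|w_j-w_j'\|)$. For continuous $K$, the suprema over closed balls below are therefore measurable and attained.

### 2.2 The Sample Complexity

We now state the main theorem.

**Theorem 3.** *Let $K$ be continuous and $R>0$. Let $n$ be an integer such that*
$$2^n\ge 8Pm\qquad\text{and}\qquad \omega\big(2^{1-n}\sqrt R\big)\le\frac1{8Pm}. \tag{3}$$
*Set*
$$\mathcal C=2^{10}n^3\,P\,\omega\big(\sqrt{R/P}\big)^2. \tag{4}$$
*If $K$ is $J$-regular, one may instead set*
$$\mathcal C=\frac P2\log\Big(1+\frac{128\,n^3JR}{P}\Big). \tag{5}$$
*For every network with $P$ weights, every loss, every data distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta$ with $\|\theta\|^2\le R$ satisfy*
$$\Big(\sqrt{\mathcal L(\theta)}-\sqrt{\widehat{\mathcal L}(\theta)}\Big)^2\le 7\,\frac{\mathcal C+\log(8m/\delta)}{m}.$$

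For a Hölder activation, (3) holds with $n=O(\log(Pm(2+R)))$, with a constant depending on $A$ and $\beta$. Apart from the confidence term, the generalization gap is of order $\sqrt{\mathcal C/m}$. It improves to $\mathcal C/m$ when the training loss is small.

The next theorem shows that (4) is optimal up to the factor $n^3$, for every activation separately.

**Theorem 4.** *Let $K$ be any stochastic activation, and suppose $P\omega(\sqrt{R/P})^2\ge11$. There is a one-layer network with $P$ weights and a fixed binary readout, together with*
$$M\ge \tfrac1{22}\,P\,\omega\big(\sqrt{R/P}\big)^2$$
*inputs, such that the following hold for the zero-one loss.*

- *For every labeling of these inputs, some $\theta$ with $\|\theta\|^2\le R$ returns each label with probability at least $7/8$.*
- *If $m\le M/2$, every learning rule has expected error at least $1/4$ on some distribution for which $\inf_{\|\theta\|^2\le R}\mathcal L(\theta)\le1/8$.*
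- *If $m\ge M$, some distribution has $\mathbb E\sup_{\|\theta\|^2\le R}(\mathcal L-\widehat{\mathcal L})\ge\frac3{16}\sqrt{M/m}$.*

Thus, for given $P$ and $R$, no amount of depth raises the sample complexity above that of one layer by more than logarithmic factors.

#### 2.2.1 Finite Fisher Information

**Corollary 5.** *Let $K$ be $J$-regular. With probability at least $1-\delta$, all $\theta\in\mathbb R^P$ satisfy*
$$\Big(\sqrt{\mathcal L(\theta)}-\sqrt{\widehat{\mathcal L}(\theta)}\Big)^2\le C\,\frac{(1+J\|\theta\|^2)\log^3(8Pm)+\log(1/\delta)}{m}.$$

For a layered network, $\|\theta\|^2$ is the sum of the squared Frobenius norms of the layers. This is the quantity that weight decay penalizes. Depth, width and input dimension enter only through $\log P$. We add four remarks.

- **Training time.** Suppose $\widehat{\mathcal L}$ is $C^1$ and $\theta_t$ is its gradient flow from $0$. Then $\|\theta_t\|^2\le t\int_0^t\|\dot\theta_s\|^2ds\le t$. So overfitting takes time at least of order $m/J$, up to logarithms, at any depth.
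- **Large weights.** If $JR=O(P)$, then (5) is $O(P\log\log(8Pm))$. This may be compared with the order $PL$ for deterministic networks.
- **Covering does not suffice.** Take $N$ parallel neurons $\mathrm{ReLU}(w_j)+\sigma g_j$ with $R=\sigma^2$. Their forward pass has $e^{cN}$ possible laws at pairwise total variation distance at least $c$. Covering these laws therefore costs order $N$, whereas Corollary 5 is polylogarithmic in $N$.
- **Some logarithm is necessary.** The Bernoulli activation with mean $\sin^2z$ is $4$-regular. Take $P$ neurons with $b_j=0$ and $h_j=1$, and give one of them weight $\pi/2$ and the others weight $0$. The index of the firing neuron stores $\lfloor\log_2P\rfloor$ labels at constant norm.

## 3. Weight Sketches, Information and Generalization

In this section we replace the forward pass by a noisy description of the weights that does not depend on the input. Throughout, $R$ and $n$ are as in Theorem 3.

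### 3.1 Sketches of Random Precision

Set $r_k=2^{1-k}\sqrt R$ for $0\le k\le n$. For $1\le k\le n$, set
$$\tau_k^2=\frac{r_k^2}{32n},\qquad p_k=\min\{1,\,4n\,\omega(r_{k-1})^2\}.$$
The $p_k$ are nonincreasing. Let $\kappa\in\{0,\dots,n\}$ be an independent random level with $\Pr(\kappa\ge k)=p_k$.

The *sketch* of a scalar or vector $w$ is the pair $(\kappa,\,w+\tau_\kappa g)$ if $\kappa\ge1$, and is just $\kappa$ if $\kappa=0$. Fine levels are accurate but rare. We put
$$\Delta=4\,\omega(r_n)+2^{-n}.$$
By (3) and $N\le P$, we have $n\ge3$ and $N\Delta\le1/m$.

**Lemma 6.** *Let $(U,z)$ be random, with $|U|\le1$ and with $z$ confined to an interval of length $r_0$. Given $(U,z)$, let $y\sim K_z$ and let $X$ be a sketch of $z$. Then*
$$\mathrm{mmse}(U\mid X)\le\mathrm{mmse}(U\mid y)+\Delta.$$

The sketch does not depend on the law of $(U,z)$. We can therefore apply the lemma after conditioning on other parts of a network.

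### 3.2 Comparison for Networks

Let $X=(X_1,\dots,X_N)$ consist of sketches of $w_1,\dots,w_N$, drawn independently given $\theta$.

**Theorem 7.** *Let $(U,\theta)$ be random, with $|U|\le1$ and $\|\theta\|^2\le R$. For every input $x$, the forward pass $y$ on $x$ satisfies*
$$\mathrm{mmse}(U\mid X)\le\mathrm{mmse}(U\mid y)+N\Delta.$$

The errors add over the neurons, with no multiplicative loss. This is why no product of norms appears. The sketch also carries little information.

**Lemma 8.** *If $\|\theta\|^2\le R$ almost surely, then $I(\theta;X)\le\mathcal C$, for either choice of $\mathcal C$ in Theorem 3.*

### 3.3 An Exponential Moment Bound

Suppose a network has memorized $m$ random labels. Each label can be estimated from a forward pass on its own input. By Theorem 7, all of them can then be estimated from the single sketch $X$. By Lemma 8, this forces $m=O(\mathcal C+1)$. The next theorem is the quantitative form of this argument, and Theorem 3 follows from it.

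**Theorem 9.** *In the setting of Theorem 3, for every $\gamma\in\mathbb R$,*
$$\mathbb E\exp\Big(m\sup_{\|\theta\|^2\le R}\big[\gamma(\mathcal L-\widehat{\mathcal L})-\gamma^2(\mathcal L+\widehat{\mathcal L})\big](\theta)\Big)\le e^{\mathcal C+1/2}.$$

## 4. Brownian Activation

Let $W$ be a two-sided standard Brownian motion with $W(0)=0$, and let $\alpha>0$. Nagaraj and Hickok (2024) use the activation $\mathrm{ReLU}(z)+\alpha W(z)$, and evaluate it by sampling from its marginal law. As a stochastic activation it is
$$K_z=\mathcal N(\mathrm{ReLU}(z),\alpha^2|z|).$$

This kernel is not continuous, because $K_0$ is a point mass. A tiny input $z$ produces an output of size $\sqrt{|z|}$, so the noise acts as an amplifier that costs no weight.

**Proposition 10.** *Consider a chain of $L$ such neurons on the inputs $e_1,\dots,e_M\in\mathbb R^M$, where $M=2^{2^L}$. Clip each output to $[-1,1]$, and let $f$ be the positive part of the last clipped output. There is $c_\alpha>0$, depending only on $\alpha$, with the following property. For every $S\subset\{1,\dots,M\}$, some $\theta$ with $\|\theta\|^2\le L$ gives*
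$$\mathbb Ef(e_i)\ge c_\alpha\quad(i\in S),\qquad f(e_i)=0\quad(i\notin S).$$
*With deterministic ReLU neurons, the same chain satisfies $\sum_if(e_i)^2\le1$ whenever $\|\theta\|^2\le L$.*

Randomness alone therefore does not control capacity. The nonlocal calculus of Nagaraj and Hickok suggests a remedy.

Fix $0<\eta\le1$ and a probability density $\rho$ on $[\eta,2\eta]$, such as one of their exponential moving rectangles. In backpropagation they use the nonlocal derivative
$$D_\rho W(z)=\int\frac{W(z+t)-W(z)}t\,\rho(t)\,dt.$$
This is the ordinary derivative of the averaged path
$$W_\rho(z)=\int\Big(\frac1t\int_0^tW(z+s)\,ds\Big)\rho(t)\,dt.$$
Identities of this type are standard for nonlocal gradients (see Cueto et al., 2023). We call $\mathrm{ReLU}(z)+\alpha W_\rho(z)$, with a fresh path at each evaluation, the *nonlocal Brownian activation*.

**Theorem 11.** *The nonlocal Brownian activation is $K_z=\mathcal N(\mathrm{ReLU}(z),\alpha^2\mathcal V(z))$, where*
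$$\eta/12\le\mathcal V(z)\le|z|+2\eta,\qquad|\mathcal V'(z)|\le1.$$
*It is $J$-regular with $J=12/(\alpha^2\eta)+72/\eta^2$. In particular, Corollary 5 applies to it.*

The theory also covers nowhere differentiable activations. Freeze one Brownian path on $[-1,1]$, extend it continuously by constants, and use $\mathrm{ReLU}(z)+\alpha W(z)+\sigma g$. By Lévy's theorem (see Mörters and Peres, 2010), the modulus of continuity of the path is almost surely asymptotic to $\sqrt{2r\log(1/r)}$ as $r\to0$. By (2), the quantity (1) is then asymptotic to
$$\frac{\alpha^2}{4\sigma^2}\sqrt{PR}\,\log\frac PR\qquad\text{as }R/P\to0.$$
Up to logarithms, the sample complexity is the geometric mean of the parameter count and the squared norm.

## 5. A Model Problem: Weight Decay in Deep Networks

A small generalization gap is useful only if the network can still fit the signal. We now compare the test errors of deterministic and stochastic neurons under one learning rule.

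Fix a width $q\ge2$. For a depth $L\ge2$ and an activation $\phi$, consider the fully connected network
$$h^0=x,\qquad y^l=\phi(\Theta_lh^{l-1})\in\mathbb R^q,\qquad h^l=\frac{y^l}{\max(1,\|y^l\|)},\qquad l=1,\dots,L.$$
The output $f$ is $y^L_1-y^L_2$ clipped to $[0,1]$. The loss on a label $Y\in\{0,1\}$ is $|f-Y|$. *Weight decay* with strength $\lambda$ returns a global minimizer $\hat\theta$ of $\widehat{\mathcal L}(\theta)+\lambda\|\theta\|^2$.

For an even sample size $m$, the input is uniform on the points
$$x_i=\tfrac1{\sqrt2}\big((-1)^i,\,e_i\big)\in\mathbb R^{m+1},\qquad i=1,\dots,m.$$
The clean label $u_i$ is $1$ for even $i$ and $0$ for odd $i$. It is flipped with probability $1/4$. Thus the first coordinate is the signal, the others encode an irrelevant token, and the optimal risk is $1/4$.

**Theorem 12.**

- *Let $\phi=\mathrm{ReLU}$ and $8m\le e^{L/26}$. With probability at least $1-e^{-cm}$, for every $\lambda\ge0$ and every minimizer $\hat\theta$,*
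$$\mathcal L(\hat\theta)\ge\frac14+\frac1{50}.$$
- *Let $\phi$ be the nonlocal Brownian activation. There are constants $C_1,C_2$, depending only on $q,\alpha,\eta$, such that the following holds for all $L$ and $m$. For $\lambda=C_1\log^{3/2}(Lm)/\sqrt m$, with probability at least $1-1/m$, every minimizer satisfies*
$$\mathcal L(\hat\theta)\le\frac14+C_2\frac{L\log^{7/2}(Lm)}{\sqrt m}.$$

The stochastic network succeeds once $m$ exceeds $L^2$ by logarithmic factors. For $m$ near $e^{L/26}/8$, its excess risk is exponentially small in $L$. The deterministic network then still has constant excess risk, even if $\lambda$ is tuned on the test distribution.

The first statement uses the familiar rank-one chains of Neyshabur et al. (2015) and Golowich et al. (2018), with which a deep ReLU network memorizes at almost no extra norm. It concerns weight decay, and is not a lower bound for every way of training a ReLU network.

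## 6. Conclusions

For every Hölder stochastic activation, the worst-case sample complexity of norm-bounded networks is $P\omega(\sqrt{R/P})^2$ up to logarithmic factors, at any depth. With finite Fisher information, the weight decay penalty itself controls generalization, and the gain over deterministic neurons can be exponential. The property that matters is continuity of the output law. The original Brownian neuron lacks it, and nonlocal averaging supplies it.

Three questions remain. The first is the exact power of the logarithm in Corollary 5, which lies between one and three. The second is whether the bound on neuron inputs can be replaced by a bound on their noiseless part, which would help for very wide unnormalized layers. The third is whether the separation of Theorem 12, proved for global minimizers, also holds for stochastic gradient descent.

## Appendix A. Proofs

We prove the results of Section 3 first, since Theorem 3 depends on them. We use standard facts from Cover and Thomas (2006): Pinsker's inequality, the chain rule, data processing, and the Gaussian channel bound
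$$I(w;w+\tau g)\le\frac d2\log\Big(1+\frac{\mathbb E\|w\|^2}{d\tau^2}\Big),\qquad w\in\mathbb R^d. \tag{6}$$

### Proof of Lemma 6

**Step 1: Reduction.** Let $T(y)=\mathbb E[U\mid y]$, in a version with $|T|\le1$ everywhere. Let $t(z)$ and $v(z)$ be the mean and variance of $T$ under $K_z$. Put $V=\mathbb Ev(z)\le1$ and $\varphi(z)=\mathbb E[U\mid z]$.

The variable $U-\varphi$ is orthogonal to all functions of $(z,y)$ and to all functions of $(z,X)$. Also, $T-t$ is orthogonal to all functions of $z$. Hence
$$\mathrm{mmse}(U\mid y)=\|U-\varphi\|_2^2+\|\varphi-t\|_2^2+V,$$
$$\mathrm{mmse}(U\mid X)=\|U-\varphi\|_2^2+\mathrm{mmse}(\varphi\mid X).$$
It suffices to prove
$$\mathrm{mmse}(\varphi\mid X)-\|\varphi-t\|_2^2\le V+\Delta. \tag{7}$$

**Step 2: A Hellinger inequality.** We claim that if $H=H(K_z,K_{z'})$ satisfies $H^2\le1/2$, then
$$(t(z)-t(z'))^2\le4H^2\,(v(z)+v(z')). \tag{8}$$
This is a classical form of the Cramér–Rao inequality (see Ibragimov and Has'minskii, 1981).

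To prove it, let $a,a'$ be densities of $K_z,K_{z'}$ with respect to a common measure. Let $d=t(z)-t(z')$ and $\bar t=(t(z)+t(z'))/2$. Then
$$d=\int(T-\bar t)(\sqrt a-\sqrt{a'})(\sqrt a+\sqrt{a'}).$$
By Cauchy–Schwarz,
$$d^2\le2H^2\int(T-\bar t)^2(a+a')=2H^2\big(v(z)+v(z')\big)+H^2d^2,$$
and (8) follows.

**Step 3: Decomposition by scales.** Let $\mathsf B$ be an independent standard Brownian motion, and put $Z_k=z+\mathsf B(\tau_k^2)$ for $1\le k\le n$. Let $\mathcal F_0$ be trivial, $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$, and $\mathcal F_{n+1}=\sigma(\mathcal F_n,z)$.

The $\tau_k$ decrease, so the differences $Z_i-Z_k$ with $i<k$ are jointly independent of $(z,Z_k)$. Therefore $\mathbb E[\varphi\mid\mathcal F_k]=\mathbb E[\varphi\mid Z_k]$ for $1\le k\le n$.

For $1\le l\le n+1$, define the martingale differences
$$\varphi_l=\mathbb E[\varphi\mid\mathcal F_l]-\mathbb E[\varphi\mid\mathcal F_{l-1}],\qquad t_l=\mathbb E[t\mid\mathcal F_l]-\mathbb E[t\mid\mathcal F_{l-1}].$$
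Set $p_{n+1}=0$. By orthogonality,
$$\mathrm{mmse}(\varphi\mid X)=\sum_{k=0}^n\Pr(\kappa=k)\sum_{l>k}\|\varphi_l\|_2^2=\sum_{l=1}^{n+1}(1-p_l)\|\varphi_l\|_2^2,$$
and $\|\varphi-t\|_2^2\ge\sum_l\|\varphi_l-t_l\|_2^2$. The left side of (7) is thus at most $\sum_{l=1}^{n+1}E_l$, where
$$E_l:=(1-p_l)\|\varphi_l\|_2^2-\|\varphi_l-t_l\|_2^2\le2\|\varphi_l\|_2\|t_l\|_2-p_l\|\varphi_l\|_2^2. \tag{9}$$

**Step 4: The increments of $t$.** Let $0\le k\le n$, and suppose $\omega(r_k)^2\le1/2$. Let $z'$ be a conditionally independent copy of $z$ given $\mathcal F_k$.

For $k\ge1$, the pairs $(z,Z_k)$ and $(z',Z_k)$ have the same law, and
$$\Pr(|z-Z_k|>r_k/2)\le2e^{-r_k^2/8\tau_k^2}=2e^{-4n}.$$
Hence $\Pr(|z-z'|>r_k)\le4e^{-4n}$. For $k=0$ this probability is zero.

Apply (8) on the event $|z-z'|\le r_k$, and use $|t|\le1$ on its complement. This gives
$$\|t_{k+1}\|_2^2\le\|t-\mathbb E[t\mid\mathcal F_k]\|_2^2=\tfrac12\mathbb E(t(z)-t(z'))^2\le4\,\omega(r_k)^2V+8e^{-4n}.$$
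Therefore
$$\|t_{k+1}\|_2\le2\,\omega(r_k)\sqrt V+3e^{-2n}. \tag{10}$$

**Step 5: Summation.** Let $l\le n$. If $p_l=1$, then $E_l\le0$. Otherwise $p_l=4n\,\omega(r_{l-1})^2<1$, and (10) applies with $k=l-1$. Put $s=2\omega(r_{l-1})\|\varphi_l\|_2$. Since $\|\varphi_l\|_2\le1$, (9) gives
$$E_l\le2s\sqrt V-ns^2+6e^{-2n}\le\frac Vn+6e^{-2n}.$$

For $l=n+1$, we have $\omega(r_n)\le1/8$ by (3). So (9) and (10) give $E_{n+1}\le4\omega(r_n)+6e^{-2n}$.

Finally, $6(n+1)e^{-2n}\le2^{-n}$ for $n\ge3$. Summing over $l$ proves (7). ∎

### Proof of Theorem 7

Draw $y$ and $X$ independently given $(U,\theta)$. For $0\le j\le N$, let
$$\mu_j=\mathrm{mmse}(U\mid y_1,\dots,y_j,X_{j+1},\dots,X_N).$$
Then $\mu_0=\mathrm{mmse}(U\mid X)$ and $\mu_N=\mathrm{mmse}(U\mid y)$. It suffices to show that $\mu_{j-1}\le\mu_j+\Delta$.

Put $\mathcal A=(y_1,\dots,y_{j-1},X_{j+1},\dots,X_N)$, so that
$$\mu_{j-1}=\mathrm{mmse}(U\mid\mathcal A,X_j),\qquad\mu_j=\mathrm{mmse}(U\mid\mathcal A,y_j).$$
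Given $(U,\theta,\mathcal A)$, the output $y_j$ has law $K_{z_j}$, and $X_j$ is a sketch of $w_j$.

Now condition on a value of $\mathcal A$. Then $b_j$ and $h_j$ are constants, and $z_j\in[b_j-\sqrt R,\,b_j+\sqrt R]$. This interval has length $r_0$.

If $X_j=(\kappa,w_j+\tau_\kappa g)$ with $\kappa\ge1$, use an independent standard normal $g'$ to form
$$\widetilde X=\Big(\kappa,\ b_j+\langle w_j+\tau_\kappa g,h_j\rangle+\tau_\kappa\sqrt{1-\|h_j\|^2}\,g'\Big).$$
If $\kappa=0$, set $\widetilde X=\kappa$. Given $(U,\theta,\mathcal A)$, the variable $\widetilde X$ is a sketch of the scalar $z_j$.

Apply Lemma 6 to the conditional law of $(U,z_j)$ given $\mathcal A$, and average over $\mathcal A$. Since $\widetilde X$ is computed from $(\mathcal A,X_j)$ and independent noise,
$$\mu_{j-1}\le\mathrm{mmse}(U\mid\mathcal A,\widetilde X)\le\mu_j+\Delta.$$
∎

### Proof of Lemma 8

The sketches are independent given $\theta$, so $I(\theta;X)\le\sum_jI(w_j;X_j)$. Each level is independent of $\theta$. Put $r=\sqrt{R/P}$. By (6) and the concavity of the logarithm,
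$$I(\theta;X)\le\sum_{k=1}^n\Pr(\kappa=k)\sum_j\frac{d_j}2\log\Big(1+\frac{\mathbb E\|w_j\|^2}{d_j\tau_k^2}\Big)\le\sum_{k=1}^n\Pr(\kappa=k)\,\frac P2\log\Big(1+\frac{32n\,r^2}{r_k^2}\Big). \tag{11}$$
We have $\Pr(\kappa=k)\le p_k\le4n\,\omega(2r_k)^2$.

**Case 1: $r_k\ge r/2$.** Here $\omega(2r_k)\le\lceil2r_k/r\rceil\,\omega(r)\le(4r_k/r)\,\omega(r)$. Using $\log(1+u)\le u$, the $k$th term of (11) is at most
$$64n\frac{r_k^2}{r^2}\,\omega(r)^2\cdot\frac P2\cdot\frac{32n\,r^2}{r_k^2}=2^{10}n^2P\,\omega(r)^2.$$

**Case 2: $r_k<r/2$.** Here $\omega(2r_k)\le\omega(r)$ and $r^2/r_k^2\le4^{n-1}$. The logarithm is at most $\log(1+8n4^n)\le3n$. So the $k$th term is at most $6n^2P\,\omega(r)^2$.

Summing over $k$ gives (4).

If $K$ is $J$-regular, then $p_k\le4nJr_k^2$. Hence
$$\sum_{k=1}^n\Pr(\kappa=k)\frac{32n\,r^2}{r_k^2}\le128\,n^3Jr^2.$$
Jensen's inequality in (11), with the level $\kappa=0$ contributing $\log 1$, gives (5). ∎

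### Proof of Theorem 9

**Step 1: Symmetrization.** Let $\zeta_1',\dots,\zeta_m'$ be an independent second sample. For $u\in\{\pm1\}^m$, define
$$F(u)=\sup_{\|\theta\|^2\le R}\sum_{i=1}^m\Big[\gamma u_i\big(\ell_\theta(\zeta_i')-\ell_\theta(\zeta_i)\big)-\gamma^2\big(\ell_\theta(\zeta_i')+\ell_\theta(\zeta_i)\big)\Big].$$
By Jensen's inequality over the second sample, the expectation in the theorem is at most $\mathbb Ee^{F(1,\dots,1)}$.

Swapping $\zeta_i$ and $\zeta_i'$ preserves the joint law and changes the sign of $u_i$. It therefore suffices to fix both samples and prove
$$\log\mathbb E_{u\sim\pi}e^{F(u)}\le\mathcal C+\tfrac12,$$
where $\pi$ is uniform on $\{\pm1\}^m$.

Let $U$ have the law $Q$ proportional to $e^F\pi$. Then
$$\log\mathbb E_\pi e^F=\mathbb EF(U)-\mathrm{KL}(Q\|\pi). \tag{12}$$
Let $\theta=\theta(U)$ attain the supremum in $F(U)$, and let $X$ be its sketch. Put $s_i=\mathbb E\big[(\mathbb E[U_i\mid X])^2\big]$.

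**Step 2: One example.** Let $\zeta$ be $\zeta_i$ or $\zeta_i'$. Let $y$ be a forward pass of $\theta$ on the input of $\zeta$, and put $T=\mathbb E[U_i\mid y]$. Since $U_i^2=1$, Theorem 7 gives
$$\mathbb ET^2=1-\mathrm{mmse}(U_i\mid y)\le1-\mathrm{mmse}(U_i\mid X)+\frac1m=s_i+\frac1m.$$
For either sign, $\pm\gamma T-\gamma^2\le T^2/4$. As $0\le\ell\le1$,
$$\mathbb E\big[(\pm\gamma U_i-\gamma^2)\,\ell_\theta(\zeta)\big]=\mathbb E\big[(\pm\gamma T-\gamma^2)\,\ell(\zeta,y)\big]\le\frac14\Big(s_i+\frac1m\Big).$$
Summing over the $2m$ examples gives
$$\mathbb EF(U)\le\frac12\sum_is_i+\frac12. \tag{13}$$

**Step 3: All examples share one sketch.** Let $Q_X$ be the conditional law of $U$ given $X$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives
$$\tfrac12\sum_i(\mathbb E[U_i\mid X])^2\le\mathrm{KL}(Q_X\|\pi).$$
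Take expectations, and use $I(U;X)\le I(\theta;X)$ and Lemma 8:
$$\frac12\sum_is_i\le\mathrm{KL}(Q\|\pi)+I(U;X)\le\mathrm{KL}(Q\|\pi)+\mathcal C. \tag{14}$$
Combining (12), (13) and (14) completes the proof. ∎

### Proof of Theorem 3

Put $\varepsilon=(\mathcal C+\log(8m/\delta))/m$, so that $\varepsilon\ge2/m$. Let $\Gamma=\{2^{-i}:0\le i\le\lfloor\log_2m\rfloor\}$, which has at most $m$ elements.

Apply Theorem 9 and Markov's inequality to each $\pm\gamma$ with $\gamma\in\Gamma$. The total failure probability is at most $2m\cdot e^{1/2}\delta/(8m)\le\delta$. Outside the failure event, every $\theta$ in the ball satisfies
$$D\le\gamma\Sigma+\varepsilon/\gamma\quad\text{for all }\gamma\in\Gamma,$$
where $D=|\mathcal L-\widehat{\mathcal L}|$ and $\Sigma=\mathcal L+\widehat{\mathcal L}\le2$.

If $\Sigma\le\varepsilon$, then $D^2\le\Sigma^2\le\varepsilon\Sigma$. Otherwise $\gamma_*=\sqrt{\varepsilon/\Sigma}$ lies in $[m^{-1/2},1]$. Some $\gamma\in\Gamma$ then lies in $[\gamma_*,2\gamma_*]$, which gives $D\le\frac52\sqrt{\varepsilon\Sigma}$.

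In both cases $D^2\le7\varepsilon\Sigma$. The theorem follows because $(\sqrt{\mathcal L}-\sqrt{\widehat{\mathcal L}})^2\,\Sigma\le D^2$. ∎

### Proof of Theorem 4

**Construction.** Put $r=\sqrt{R/P}$. Choose $z_-,z_+$ with $|z_+-z_-|\le r$ and $H^2:=H^2(K_{z_-},K_{z_+})\ge\omega(r)^2/2$. Let $N=\lceil9/\omega(r)^2\rceil$. Since $\omega(r)^2\le2$, we have $N\le11/\omega(r)^2\le P$. Hence $M=\lfloor P/N\rfloor\ge P\omega(r)^2/22$.

Take the inputs $e_1,\dots,e_M\in\mathbb R^M$ and $N$ neurons with $b_j=z_-$ and $h_j=x$. Pad one $h_j$ with zeros to obtain exactly $P$ weights.

Given labels in $\{\pm1\}^M$, set the $i$th coordinate of every $w_j$ to $z_+-z_-$ if the $i$th label is $+1$, and to $0$ otherwise. Then $\|\theta\|^2\le NMr^2\le R$. On input $e_i$, the forward pass has law $K_{z_+}^{\otimes N}$ or $K_{z_-}^{\otimes N}$ according to the label.

Let the readout $f$ be the likelihood ratio test between these two laws. Under either law, its error is at most their Hellinger affinity, which is
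$$(1-H^2/2)^N\le e^{-9/4}<1/8.$$
This proves the first claim.

**Small samples.** Take uniform inputs, labeled by a uniformly random function. If $m\le M/2$, the test input is unseen with probability at least $1/2$. Every rule therefore has average error at least $1/4$, and some fixed labeling attains this.

**Large samples.** Take uniform inputs with independent fair labels. Then $\mathcal L\equiv1/2$. Let $S_i$ be the sum of the sampled labels at $e_i$, and choose $\theta$ to realize the signs of the $S_i$. Then
$$\mathcal L-\widehat{\mathcal L}=\frac1{2m}\sum_iS_i\,\mathbb Ef(e_i)\ge\frac3{8m}\sum_i|S_i|,$$
where $\mathbb Ef(e_i)$ is the mean over the forward pass.

With $\nu=m/M\ge1$, we have $\mathbb ES_i^2=\nu$ and $\mathbb ES_i^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives
$$\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge\frac{\sqrt\nu}2.$$
The third claim follows. ∎

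### Proof of Corollary 5

Let $R_i=2^i/J$ for $0\le i\le\lceil\log_2m\rceil$. There are at most $2m$ such radii, and $JR_i\le2m$. Condition (3) holds for all of them with
$$n=\big\lceil\log_2(8Pm\sqrt{2m})\big\rceil\le C\log(8Pm).$$
Apply Theorem 3 to each $R_i$ with failure probability $\delta/2m$. By (5), $\mathcal C\le64n^3JR_i$.

If $J\|\theta\|^2\le m$, some $i$ satisfies $\|\theta\|^2\le R_i$ and $JR_i\le1+2J\|\theta\|^2$, which gives the claim. If $J\|\theta\|^2>m$, the claim is trivial because its left side is at most $1$. ∎

### Proof of Proposition 10

Give the first neuron the weights $M^{-1/2}\mathbf 1_S$, and give each later neuron weight $1$. Then $\|\theta\|^2\le L$. For $i\notin S$, every output is $0$.

Let $i\in S$. Write $h_l$ for the clipped output of neuron $l$, and put $h_0=M^{-1/2}$. Set $a_l=\mathbb E|h_l|^{-1/2}\ge1$.

For any $\mu$ and $s>0$, an interval centered at $0$ has the largest $\mathcal N(\mu,s^2)$ mass when $\mu=0$. Hence
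$$\mathbb E|\mu+sg|^{-1/2}\le s^{-1/2}\,\mathbb E|g|^{-1/2}\le2s^{-1/2}.$$
Apply this conditionally with $s=\alpha|h_{l-1}|^{1/2}$. With $A=1+2\alpha^{-1/2}$, we obtain
$$a_l\le1+2\alpha^{-1/2}\,\mathbb E|h_{l-1}|^{-1/4}\le A\sqrt{a_{l-1}}.$$
Since $a_0=M^{1/4}$, iteration gives $a_L\le A^2a_0^{2^{-L}}\le2A^2$.

By Jensen's inequality, $\mathbb E|h_L|\ge a_L^{-2}$. The last output is conditionally Gaussian with nonnegative mean. Therefore
$$\mathbb Ef(e_i)\ge\tfrac12\mathbb E|h_L|\ge\frac1{8A^4}=:c_\alpha.$$

For deterministic ReLU neurons, $f(e_i)\le|w_{1,i}|\prod_{l\ge2}|w_l|$. By the inequality of arithmetic and geometric means,
$$\sum_if(e_i)^2\le\prod_l\|w_l\|^2\le(\|\theta\|^2/L)^L\le1.$$
∎

### Proof of Theorem 11

Draw $t\sim\rho$, and then draw $S$ uniformly from $[0,t]$. Then $W_\rho(z)=\mathbb E_SW(z+S)$. The variable $S$ lies in $[0,2\eta]$ and has density at most $1/\eta$. Put $G(s)=\Pr(S>s)$.

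Averaging the representation $W(a)=\int(\mathbf 1_{u<a}-\mathbf 1_{u<0})\,dW(u)$ shows that $W_\rho(z)$ is a centered Gaussian with variance
$$\mathcal V(z)=\int_{\mathbb R}\big(G(s)-\mathbf 1_{s<-z}\big)^2ds.$$
Differentiating gives $\mathcal V'(z)=2G(-z)-1\in[-1,1]$. Since $\mathcal V(0)\le2\eta$, we get $\mathcal V(z)\le|z|+2\eta$. Since $|G'|\le1/\eta$,
$$\mathcal V(z)\ge\eta\int\min(G,1-G)^2\,|G'|\,ds=\eta\int_0^1\min(u,1-u)^2\,du=\frac\eta{12}.$$

The square root of the density of $K_z$ is a continuous curve in $L^2$, and it is $C^1$ away from $z=0$. Its Fisher information there is
$$\frac{\mathbf 1_{z>0}}{\alpha^2\mathcal V(z)}+\frac{\mathcal V'(z)^2}{2\mathcal V(z)^2}\le\frac{12}{\alpha^2\eta}+\frac{72}{\eta^2}=J.$$
The curve therefore has speed at most $\sqrt J/2$, which is $J$-regularity. ∎

### Proof of Theorem 12

For either activation,
$$\mathcal L(\theta)=\frac14+\frac1{2m}\sum_{i=1}^m\mathbb E|f(x_i)-u_i|. \tag{15}$$

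**Case 1: ReLU.** Let $\mathcal B$ be the set of indices $i$ that are sampled exactly once, and with a flipped label. Then
$$\mathbb E|\mathcal B|=\frac m4\Big(1-\frac1m\Big)^{m-1}\ge\frac m{4e}>0.09\,m.$$
Changing one example changes $|\mathcal B|$ by at most $2$. By the bounded differences inequality, $|\mathcal B|\ge0.08\,m$ with probability at least $1-e^{-cm}$. We work on this event, and fix $\lambda\ge0$ and a minimizer $\hat\theta$ with output $f$.

If $f(x_i)<1/2$ for all $i$, then (15) gives excess risk at least $1/8$, and we are done. Otherwise, use
$$f(x_i)\le\prod_l\|\Theta_l\|_F\le(\|\hat\theta\|^2/L)^{L/2}$$
to conclude that $\|\hat\theta\|^2\ge L\,4^{-1/L}$. Comparison with $\theta=0$ also gives $\lambda\|\hat\theta\|^2\le1$.

We now build a network $\theta^*$ that memorizes the sample. Let $v_i\in\{0,1\}$ be a majority label at $x_i$, and put $a=(2m)^{1/2L}$. Let the first row of $\Theta_1$ be $a\,(0,v)/\sqrt m$. For $l\ge2$, let the $(1,1)$ entry of $\Theta_l$ be $a$. All other entries are zero.

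On input $x_i$, this network has $y_1^l=a^lv_i/\sqrt{2m}\le1$. So no normalization is active, and the output is $v_i$. Moreover,
$$\|\theta^*\|^2\le L(2m)^{1/L}\le(8m)^{1/L}\|\hat\theta\|^2.$$
By the optimality of $\hat\theta$,
$$\widehat{\mathcal L}(\hat\theta)-\widehat{\mathcal L}(\theta^*)\le\lambda\|\hat\theta\|^2\big((8m)^{1/L}-1\big)\le e^{1/26}-1<0.04.$$

The network $\theta^*$ minimizes the empirical loss at each point separately, and it has zero loss on $\mathcal B$. Hence
$$\frac1m\sum_{i\in\mathcal B}\big(1-|f(x_i)-u_i|\big)\le0.04.$$
By (15), the excess risk is at least $\frac12(0.08-0.04)=\frac1{50}$.

**Case 2: Nonlocal Brownian activation.** The network has the form of Definition 2, with $P\le q(m+1)+Lq^2$. Apply Theorem 11 and Corollary 5 with $\delta=1/m$. For $C_1$ large enough, with probability at least $1-1/m$,
$$|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)|\le\lambda\sqrt{1+\|\theta\|^2}\le\lambda(1+\|\theta\|^2)\qquad\text{for all }\theta.$$
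Minimizers exist by continuity and coercivity. On this event, every minimizer $\hat\theta$ and every $\theta^\circ$ satisfy
$$\mathcal L(\hat\theta)\le\widehat{\mathcal L}(\hat\theta)+\lambda\|\hat\theta\|^2+\lambda\le\mathcal L(\theta^\circ)+2\lambda(1+\|\theta^\circ\|^2). \tag{16}$$

It remains to construct an accurate $\theta^\circ$ of small norm. Put $t^2=2\log(2qLm)$ and $a=3+1600\,\alpha^2qt^2$. On input $x_i$, write $s=(-1)^i$. Choose the weights as follows.

- In the first layer, $z_1=-z_2=as$, using only the signal coordinate.
- In every later layer, $z_1=-z_2=a(h_1-h_2)$.
- All other weights are zero.

Then $\|\theta^\circ\|^2=4La^2$.

We show by induction that, with high probability, $\xi:=sz_1\in[a/2,2a]$ in every layer. This holds in the first layer. Suppose it holds in a given layer.

The output of that layer is $y=\xi e+\nu$, where $e=e_1$ if $s=1$ and $e=e_2$ if $s=-1$. By Theorem 11, the coordinates of $\nu$ are centered Gaussians with variance at most $4\alpha^2a$. Except with probability $2qe^{-t^2/2}=1/(Lm)$, we have
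$$\|\nu\|\le2\alpha t\sqrt{qa}\le a/20\le\xi/10.$$
In that case
$$s(y_1-y_2)\ge0.85\,\xi>1\qquad\text{and}\qquad\max(1,\|y\|)\le1.1\,\xi.$$
Together with $\|h\|\le1$, this gives $s(h_1-h_2)\in[1/2,2]$, and the induction continues.

With probability at least $1-1/m$, the last layer therefore has $s(y_1-y_2)>1$, so that $f(x_i)=u_i$. By (15), $\mathcal L(\theta^\circ)\le1/4+1/m$. Substituting this and $\|\theta^\circ\|^2=O(L\log^2(Lm))$ into (16) completes the proof. ∎
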